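\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{How long friends and non-determinism can delay opinion dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Hegselmann-Krause (HK) system, each of $n$ agents repeatedly adopts the average of the opinions within unit distance of its own. Bhattacharyya and Shiragur proved polynomial bounds for two variants of this system, and we improve both. In the first variant, only friends in a social network communicate. We reduce the bound on the number of steps in which two communicating agents are more than $\delta$ apart from $O(n^5/\delta^2)$ to $O(n^5\log(1+1/(n\delta^2)))$. This is optimal up to a constant factor when $\delta\le n^{-6}$ and the dimension is at least three. In the second variant, an adversary rescales each move by a factor in $[1-\eps,1+\eps]$. Polynomial convergence on the line was known for $\eps<1/(4n^2)$. We prove convergence to precision $\rho$ on the line in $O(n^4+\log(1/\rho))$ steps for every fixed $\eps<1/2$, and replace $n^4$ by $n^3$ when $\eps\le1/(2n)$. No bound on the convergence time exists on the line for $\eps\ge0.7$, or in the plane for any $\eps>0$.
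\end{abstract}

\section{Introduction}

People tend to listen to those with whom they already nearly agree. Models of opinion formation that include this tendency can explain why a society splits into camps. They are also hard to analyze, because the opinions decide who communicates and the communication changes the opinions.

The best known such model is the \emph{Hegselmann-Krause system} \cite{HK02}. Agent $i\in[n]$ holds an opinion $x_t(i)\in\R^d$ at time $t$, and all agents update at once:
\begin{equation}\label{eq:hk}
x_{t+1}(i)=x_t(i)+\Delta_t(i),\qquad
\Delta_t(i)=\frac1{|\cN_t(i)|}\sum_{j\in\cN_t(i)}\bigl(x_t(j)-x_t(i)\bigr).
\end{equation}
Here $\cN_t(i)=\{j:\|x_t(j)-x_t(i)\|\le1\}$, in the Euclidean norm. On the line the system freezes in $O(n^3)$ steps \cite{BBCN13,MT13}. Ye and Goel \cite{YG26} recently proved a matching lower bound, improving the quadratic bound of \cite{WH15}. In every dimension, $O(n^4)$ steps suffice \cite{Mar15}.

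Two idealizations underlie these results: everyone has access to everyone else, and everyone averages exactly. Bhattacharyya and Shiragur \cite{BS15} showed that polynomial bounds survive when the first is dropped or the second is slightly relaxed. We ask how much each relaxation really costs.

\subsection{Our Contributions}

Throughout, $n\ge2$ and $0<\delta,\rho<1$. Step $t$ is \emph{$\delta$-non-trivial} if $\|x_t(i)-x_t(j)\|>\delta$ for some $i$ and some $j\in\cN_t(i)$.

\begin{itemize}
\item \textbf{Social Hegselmann-Krause}: We are given an undirected graph of friendships, and $\cN_t(i)$ in \eqref{eq:hk} consists of $i$ and its friends within distance $1$. A graph that changes with time is \emph{friendly} \cite{BS15} if any two agents that communicate at time $t$ and are within distance $1$ at time $t+1$ still communicate then. Fixed graphs are friendly.

The bound of \cite{BS15} is $O(n^5/\delta^2)$ non-trivial steps. Berenbrink et al.\ \cite{BHK22}, who treat asynchronous updates, quote it as the best known for the synchronous model, and we know of no later improvement. Parasnis, Franceschetti and Touri \cite{PFT19} bound the number of link breaks and study when components can merge arbitrarily late.

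\begin{theorem}\label{thm:soc}
\emph{(a)} In every dimension, a social HK system on a friendly network has
\[O\Bigl(n^5\log\Bigl(1+\frac1{n\delta^2}\Bigr)\Bigr)\]
$\delta$-non-trivial steps. In particular, their number is both $O(n^4/\delta^2)$ and $O(n^5\log(2/\delta))$.

\emph{(b)} For all sufficiently large $n$ and all $\delta\le n^{-6}$, some social HK system of $n$ agents in $\R^3$, on a fixed network, has $\Omega(n^5\log(1/\delta))$ $\delta$-non-trivial steps.
\end{theorem}

Thus the worst case is $\Theta(n^5\log(1/\delta))$ for $d\ge3$ and $\delta\le n^{-6}$, with absolute constants.

\item \textbf{Non-deterministic Hegselmann-Krause}: All agents are friends, and the update is
\[x_{t+1}(i)=x_t(i)+(1+\eps_{i,t})\Delta_t(i),\]
where an adversary chooses each $\eps_{i,t}\in[-\eps,\eps]$. The \emph{$\rho$-convergence time} is the first time from which every agent stays forever in a set of diameter at most $\rho$.

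On the line, \cite{BS15} bounds this time by $O(n^4+\log(1/\rho)/\log n)$ when $\eps<1/(4n^2)$. That paper asks for a wider range of $\eps$ and for an extension to higher dimensions. Later work on inertial and mixed HK systems \cite{CW15,Li20} lets agents stop short of the average, but does not let them overshoot it. We show that the noise need not decrease with $n$ at all.

\begin{theorem}\label{thm:nd}
Consider the non-deterministic HK system on the line.

\emph{(a)} If $0<\eps<1/2$, the $\rho$-convergence time is
$O\bigl(\frac{n^4}{1-2\eps}+\frac{\log(1/\rho)}{\log(1/\eps)}\bigr)$.

\emph{(b)} If $0<\eps\le1/(2n)$, it is $O\bigl(n^3+\frac{\log(1/\rho)}{\log(1/\eps)}\bigr)$. This is tight for $\rho<1/(2n^2)$.

\emph{(c)} If $\eps\ge0.7$ and $\rho<1/2$, it can be arbitrarily large, even for four agents.
\end{theorem}

The critical noise level for a bounded convergence time therefore lies between $0.5$ and $0.7$.

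For higher dimensions, let $\kappa_d$ be the largest number of points in the closed unit ball of $\R^d$ with all pairwise distances greater than $1$. Thus $\kappa_1=2$, $\kappa_2=5$ and $\kappa_d\le3^d$.

\begin{theorem}\label{thm:multi}
Consider the non-deterministic HK system in $\R^d$ with $d\ge2$. For all $\eps>0$ and $\rho<1/2$, the $\rho$-convergence time of three agents can be arbitrarily large. However, if $0<\eps<1/\kappa_d$, the number of $\delta$-non-trivial steps of $n$ agents is
$O\bigl(\frac{\kappa_dn^4}{1-\kappa_d\eps}+n^2\frac{\log(1/\delta)}{\log(1/\eps)}\bigr)$.
\end{theorem}
\end{itemize}

\subsection{Our Techniques}

\paragraph{Social HK.}
We use the energy of \cite{RMF08}, as adapted to networks in \cite{BS15}, with Martinsson's spectral estimate \cite{Mar15} and a cut inequality from \cite{BHK22}. The additional observation is that the non-communicating pairs contribute an integer to the energy. Hence the fractional part of the energy decays geometrically until the integer part drops.

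The lower bound needs $\Omega(n^2)$ slow relaxations from only $n$ agents. We attach $\Theta(n)$ small traps to a dumbbell. Each time the dumbbell has almost contracted to a point, one trap springs and stretches it again. A constant number of fresh agents can reset all the traps at once, so each trap can be used $\Theta(n)$ times. Dumbbells appear in \cite{WH15}, and \cite{YG26} uses cells that collapse one after another, each only once. Our timers are the three-agent delay of \cite{BS15}.

\paragraph{Non-deterministic HK.}
Under constant noise, agents can leave the convex hull of their neighbors, so the geometric argument of \cite{BS15} fails. We show that the energy still decreases, because the geometry keeps the spectrum of the averaging matrix away from $-1$. A second difficulty is that separated clusters can now drift together. We give a potential function showing that on the line they must do so quickly or never. The cubic bound combines the energy with the leftmost-agent argument of \cite{BBCN13}.

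\section{Social HK model}

The \emph{communication graph} at time $t$ has the edge set $E_t$ of unordered pairs $\{i,j\}$ with $i\ne j\in\cN_t(i)$. We also say that $i$ \emph{sees} $j$. Let $A$ be its adjacency matrix with ones on the diagonal, let $D$ be diagonal with entries $D(i)=|\cN_t(i)|$, and let $L=D-A$. Then $Lx_t=-D\Delta_t$. Matrices act on each of the $d$ coordinates, and $\ip xy=\sum_ix(i)\cdot y(i)$.

Write $\ell_t$ for the length of the longest edge, and put
\[
a_t=\sum_{\{i,j\}\in E_t}\|x_t(i)-x_t(j)\|^2=\ip{x_t}{Lx_t},\qquad
\cE_t=a_t+\binom n2-|E_t|.
\]
The \emph{energy} $\cE_t$ lies in $[0,\binom n2]$. The next two lemmas are essentially from \cite{BS15} and \cite{BHK22}, respectively. They do not depend on the update rule, and we use them again in Section~\ref{sec:nd}.

\begin{lemma}\label{lem:energy}
On a friendly network, with $u=x_{t+1}-x_t$ and the matrices of time $t$,
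\[\cE_t-\cE_{t+1}\ge a_t-\ip{x_{t+1}}{Lx_{t+1}}=2\ip u{D\Delta_t}-\ip u{Lu}.\]
\end{lemma}
\begin{proof}
We have $\binom n2-\cE_{t+1}=\sum_{E_{t+1}}(1-\|x_{t+1}(i)-x_{t+1}(j)\|^2)$. The summand is nonnegative on $E_{t+1}$ and, by friendliness, negative on $E_t\setminus E_{t+1}$. So summing over $E_t$ instead cannot increase the sum. This gives the inequality, and expanding the quadratic form gives the equality.
\end{proof}

\begin{lemma}\label{lem:cut}
For every $z\in(\R^d)^n$ and $\{i,j\}\in E_t$, some $S\subseteq[n]$ satisfies $\|z(i)-z(j)\|\le\|\sum_{v\in S}(Lz)(v)\|$.
\end{lemma}
\begin{proof}
Assume $z(i)\neq z(j)$, let $e$ be the unit vector along $z(i)-z(j)$, and take $S=\{v:z(v)\cdot e\ge z(i)\cdot e\}$. The $e$-component of the sum is $\sum(z(v)-z(w))\cdot e$, taken over edges with $v\in S$ and $w\notin S$. Every term is positive, and one of them is $\|z(i)-z(j)\|$.
\end{proof}

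\begin{proposition}\label{prop:drop}
In a friendly social HK system, $\cE_t-\cE_{t+1}\ge\max(a_t/n^3,\ \ell_t^2/n^2)$.
\end{proposition}
\begin{proof}
Every eigenvalue of $D^{-1}A$ other than $1$ has modulus at most $1-n^{-3}$; see \cite[Proposition 2.3]{Mar15} or \cite[Proposition 2]{BS15}. Expanding $x_t$ in eigenvectors gives $\ip{x_{t+1}}{Lx_{t+1}}\le(1-n^{-3})^2a_t$. Lemma~\ref{lem:energy} now yields the first bound.

The same lemma shows that the decrement is at least $r^2:=\ip{\Delta_t}{(D+A)\Delta_t}$. Put $z=x_t+\Delta_t/2$, so that $Lz=-\frac12(D+A)\Delta_t$. We have $D+A\succeq2I$, and its entries sum to at most $2n^2$. For an edge $\{i,j\}$, Lemma~\ref{lem:cut} and Cauchy--Schwarz for the form $D+A$ give $\|z(i)-z(j)\|\le nr/\sqrt2$. Also $\|\Delta_t(i)-\Delta_t(j)\|^2\le2\ip{\Delta_t}{\Delta_t}\le r^2$. Hence $\ell_t\le(n/\sqrt2+1/2)r\le nr$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:soc}(a)]
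Fix an integer $m$, and consider the times at which $m\le\cE_t<m+1$. The number $\cE_t-a_t$ is an integer not exceeding $\cE_t$, so $a_t\ge\cE_t-m$. The quantity $w_t=\cE_t-m+n\delta^2$ is non-increasing and lies in $[n\delta^2,1+n\delta^2]$. In a $\delta$-non-trivial step it decreases by at least
\[\max(a_t,n\delta^2)/n^3\ge w_t/(2n^3).\]
So there are at most $1+2n^3\ln(1+1/(n\delta^2))$ such steps for each of the $\binom n2+1$ values of $m$.
\end{proof}

\subsection{Simulating outside interventions}

For the lower bound, we first allow ourselves to interfere with a planar system. A \emph{pull} $(t,S,o)$ consists of a time $t\ge10$, a set $S$ of agents, and a point $o\in\R^2$ within distance $3/4$ of every agent of $S$ at time $t$. In step $t$, each agent of $S$ averages as though it had two extra neighbors at $o$. Several pulls, possibly identical, may act in the same step.

\begin{lemma}\label{lem:pull}
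Consider $N$ agents in the plane, on a fixed network, subject to $R\geq1$ pulls that use $b$ distinct points. We can add $O(b(N+R))$ agents to obtain a social HK system in $\R^3$, on a fixed network and without pulls, in which the original agents follow the same trajectories in $\R^2\times\{0\}$.
\end{lemma}
\begin{proof}
We describe the new agents above the plane, and add their mirror images below it. Take the orthonormal vectors $e=(-0.6,0,0.8)$ and $e'=(0.8,0,0.6)$. For each point $o$ in use, let $\hat o=(o,0.65)$. Place an \emph{anchor}, a clique of $F=1000(N+R+2)$ agents, at
\[f=\hat o+0.14e+0.96e'.\]
For each pull $(t,S,o)$, add a path $h_1h_2h_3$ and a \emph{messenger} $g$ whose friends are $h_1$, the agents of $S$ and the anchor of $o$. Identify $\hat o+\xi e$ with the number $\xi$, and let $\tau=2^{1-t}$. Start $g$ at $\frac12$, and start $h_1,h_2,h_3$ at $\tau-\frac32,\tau-\frac12,\tau+\frac12$.

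The distance from $f$ to $\xi$ is about $0.970$ for $\xi=0$, and exceeds $1.018$ for $\xi=\frac12$ and for $\xi\le-0.2$. The point $\frac12$ has height $1.05$, and $f$ has height greater than $1.3$.

We prove the following invariant by induction on time: each anchor, and each of its messengers whose time has passed, is within $0.01$ of $f$. As long as it holds, the new agents behave as follows.
\begin{itemize}
\item At times $s\le t-1$, the messenger is at $\frac12$ and $h_1$ is at $\tau-\frac12-2^{-s}$. The messenger is isolated until time $t-1$, when it sees just $h_1$.
\item At time $t$, the messenger is therefore exactly at $\hat o$. It sees $h_1$, the anchor, and all of $S$, since $0.75^2+0.65^2<1$. Together with its mirror image, it performs the pull exactly.
\item At time $t+1$, the agent $h_1$ is at $\frac49(\tau-\frac12)<-0.2$, and $h_2,h_3$ have smaller coordinates. From then on the path keeps coordinates below $-0.2$, and the messenger sees only the anchor.
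\end{itemize}

The members of an anchor always share a position $y_s$. Let $\Xi_s$ be the sum of $\|x_s(g)-y_s\|$ over its messengers with $t\le s$. Then $\|y_{s+1}-y_s\|\le\Xi_s/F$. Each of these messengers satisfies
\[\|x_{s+1}(g)-y_s\|\le\min\bigl(0.002,\ \|x_s(g)-y_s\|/4\bigr).\]
Indeed, the left side is at most $2(N+2)/F$ if $t=s$, and equals $\|x_s(g)-y_s\|/(F+1)$ if $t<s$. Consequently $\Xi_{s+1}\le(\frac14+\frac RF)\Xi_s+R_{s+1}$, where $R_{s+1}$ counts the pulls at time $s+1$. So $\sum_s\Xi_s\le2R$, and the anchor travels at most $2R/F\le0.002$ in total. This maintains the invariant.
\end{proof}

\subsection{A matching lower bound}

Let $k$ be sufficiently large and $0<\eta\le k^{-5}$. Put $\theta=k^{-2}$ and $\bar\eta=(1+3\theta)\eta$.

The right half of our planar network has a \emph{spine}, which consists of a path $v_1\cdots v_{k+1}$ and a clique $K$ of size $k$ that meets the path only in $v_{k+1}$. For each $j\le k$ it also has a \emph{trap} of three agents $p_j^+,p_j^-,q_j$, where both $p_j^\pm$ are friends of $v_j$ and of $q_j$. The left half is a copy of the right half. A central agent $v_0$ is a friend of both copies of $v_1$.

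All configurations and pulls will be symmetric under two reflections. Reflection in the vertical axis exchanges the halves, and reflection in the horizontal axis exchanges each $p_j^+$ with $p_j^-$. Thus $v_0$ stays at the origin, and only the $p_j^\pm$ leave the horizontal axis. We describe only the right half, and write $X$ for abscissas.

\begin{definition}
Trap $j$ is \emph{sprung} if the ordinates of $p_j^\pm$ have absolute value at most $1/2$. It is \emph{armed} if $X(q_j)\ge0.6$, $|X(p_j^\pm)-\eta|\le\theta\eta$, and the points of the horizontal axis within distance $1$ of $p_j^\pm$ form an interval $I_j$ with
\[[(1-\theta)\eta,(1+\theta)\eta]\subseteq I_j\subseteq[(1-3\theta)\eta,\bar\eta].\]
Let $B_j=\{v_{j+1},\dots,v_k\}\cup K$. A configuration is \emph{$j$-ready} if:
\begin{enumerate}
\item[(i)] all abscissas in the right half lie in $[0,0.7]$;
\item[(ii)] traps $1,\dots,j-1$ are sprung and traps $j,\dots,k$ are armed;
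\item[(iii)] $X(v_j)\ge1/100$, and $X>\bar\eta$ on $B_j$.
\end{enumerate}
\end{definition}

Averaging preserves (i). Under (i), all friends among $v_0$, the spine and the sprung traps see each other, since $0.7^2+0.5^2<1$. The ordinates in a sprung trap are then divided by $3$ in each step. The agents of an armed trap $j$ are isolated until $X(v_j)\in I_j$.

\begin{lemma}\label{lem:arm}
There is a three-step schedule of $O(1)$ pulls that turns every symmetric configuration sufficiently close to the origin into a $1$-ready one.
\end{lemma}
\begin{proof}
Suppose the agents of $S$ share a position $x$, and each averages $m\le3$ positions with the same sum $\sigma$. If $\|z-x\|\le0.7$, then $50$ pulls at $o=z+(mz-\sigma)/100$ move them all exactly to $z$. These pulls are allowed, because $\|o-x\|\le0.7+4.1/100<3/4$.

Start with every agent at the origin. Apply this device to the three sets $\{p_j^+\}_j$, $\{p_j^-\}_j$ and $\{q_j\}_j$. Send $q_j$ to $(\frac23,0)$ and keep it there. Send $p_j^\pm$ successively to
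\[(0,\pm\tfrac23),\qquad(0,\pm\tfrac43),\qquad\bigl(\eta,\pm\sqrt{1-4\theta^2\eta^2}\bigr).\]
By symmetry the spine does not move in the first two steps. In the third, apply one pull at $(\frac12,0)$ to the whole spine. This gives $X(v_j)=1/5$ for $j\le k$ and $X\ge1/(k+3)$ on $K$.

The result is $1$-ready, with room to spare in every inequality. Before each of the three steps, no two friends are at distance exactly $1$. By continuity, the same pulls work for all sufficiently close symmetric starting configurations.
\end{proof}

Now fix $j$. Let $H$ consist of the spine and traps $1,\dots,j-1$. While the other traps are isolated, the abscissas on $H$ evolve by a fixed matrix $P$, namely the averaging matrix with the row and column of $v_0$ removed. It is irreducible, substochastic, and self-adjoint for $\ip fg_D=\sum_{u\in H}D(u)f(u)g(u)$. Let $\lambda<1$ be its Perron eigenvalue, and let $\phi>0$ be the eigenvector with $\phi(v_{k+1})=1$.

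\begin{lemma}\label{lem:mode}
We have $\lambda\ge1-k^{-3}$, and all other eigenvalues have modulus at most $1-\Omega(k^{-2})$. Moreover, $\phi=O(1)$ on $H$, $\phi=\Omega(1/k)$ on the spine, and $\phi\ge(1+\frac1{3k})\phi(v_j)$ on $B_j$.
\end{lemma}
\begin{proof}
Extend functions by $f(v_0)=0$. Then $\mathcal D(f):=\ip f{(I-P)f}_D$ is the sum of $(f(u)-f(w))^2$ over the edges of $H\cup\{v_0\}$. Take $f=i/(k+1)$ on $v_i$ and its trap, and $f=1$ on $K$. Then $\mathcal D(f)=1/(k+1)$ and $\|f\|_D^2\ge k^2$, which gives the bound on $\lambda$.

Suppose next that $f(v_{k+1})=0$. Then $K$ contributes at most $k\mathcal D(f)$ to $\|f\|_D^2$. The other agents have total degree $O(k)$, and each satisfies $f(u)^2\le(k+2)\mathcal D(f)$. By Courant--Fischer, the second eigenvalue is at most $1-\Omega(k^{-2})$. The diagonal entries of $P$ are at least $1/(k+1)$, so all eigenvalues are at least $-1+2/(k+1)$.

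Sum the eigenvalue equation, with weights $D(u)$, over the set $U_i$ of agents that the edge $v_iv_{i+1}$ separates from $v_0$. This gives
\[\phi(v_{i+1})-\phi(v_i)=(1-\lambda)\sum_{u\in U_i}D(u)\phi(u)>0\qquad(0\le i\le k).\]
So $\phi\le1$ on the path. Since $\phi(w)\le D(u)\phi(u)$ for adjacent $u,w\in H$, we get $\phi\le25$ on the traps. On $K\setminus\{v_{k+1}\}$ we have $\phi=1/(1-k(1-\lambda))\in[1,2]$.

Hence $K$ contributes the same amount, at least $k^2$, to each of the sums, and the other agents contribute $O(k)$. The $k+1$ increments are therefore within a factor $2$ of each other. They add up to $1$, so each is at least $1/(2k+2)$. The remaining claims follow.
\end{proof}

\begin{lemma}\label{lem:phase}
From a $j$-ready configuration and without pulls, the system spends $\Omega(k^3\log(1/\eta))$ steps with $X(v_j)\ge\eta$. It then reaches a configuration in which trap $j$ is sprung and which, if $j<k$, is $(j+1)$-ready.
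\end{lemma}
\begin{proof}
Count time from the given configuration. We first study the linear evolution $X_s=P^sX_0$ on $H$, and then compare it with the true one.

For even $s$, the spectral decomposition gives $P^s(v_j,v_j)\ge\lambda^s\phi(v_j)^2/\|\phi\|_D^2$. For odd $s$, we have $P^s(v_j,v_j)\ge\frac13P^{s-1}(v_j,v_j)$. Since $X_0\ge0$ and $X_0(v_j)\ge1/100$,
\begin{equation}\label{eq:diag}
X_s(v_j)=\Omega(k^{-4}\lambda^s)\qquad\text{for all }s\ge0.
\end{equation}
The coefficient of $\phi$ in $X_0$ is $\alpha=\ip{X_0}\phi_D/\|\phi\|_D^2=\Omega(k^{-3})$. The other eigenvectors together contribute $O(k)(1-\Omega(k^{-2}))^s$ to each entry of $X_s$. So, with $s_0=\lceil k^{5/2}\rceil$,
\begin{equation}\label{eq:profile}
X_s(u)=(1+O(k^{-3}))\,\alpha\lambda^s\phi(u)\qquad\text{for $s\ge s_0$ and $u$ in the spine.}
\end{equation}

Let $s_1$ be the first time with $X_s(v_j)\le\max I_j$. By \eqref{eq:diag} and $\eta\le k^{-5}$, we have $s_1=\Omega(k^3\log(1/\eta))$, and in particular $s_1>s_0$. By \eqref{eq:profile}, consecutive values of $X_s(v_j)$ near $s_1$ have ratio $1+O(k^{-3})$. Thus
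\begin{equation}\label{eq:window}
\eta\le X_s(v_j)\le(1+4\theta)\eta\qquad(s_1\le s\le s_1+4),
\end{equation}
and $X_{s_1}(v_j)\in I_j$.

For $s\le s_0$, \eqref{eq:diag} gives $X_s(v_j)>\bar\eta$. The agents of $B_j$ average only over $B_j\cup\{v_j\}$, so they also stay above $\bar\eta$ until time $s_0$. After that, \eqref{eq:profile} and Lemma~\ref{lem:mode} give
\begin{equation}\label{eq:margin}
X_s\ge\bigl(1+\tfrac1{4k}\bigr)\eta>\bar\eta\quad\text{on }B_j\qquad(s_0\le s\le s_1+4).
\end{equation}
So the later traps remain isolated, and the true abscissas $X'_s$ equal $X_s$ up to time $s_1$.

At time $s_1$, the agents $p_j^\pm$ see $v_j$, and they move halfway to it. At time $s_1+1$ the trap is sprung, and they see $q_j$. Hence $X'_{s_1+2}(p_j^\pm)\ge0.2$ and $X'_{s_1+3}(v_j)\ge0.08$. In particular, $X'_s(p_j^\pm)\ge(1-\theta)\eta$ for $s_1\le s\le s_1+3$.

It remains to check that no later trap is set off meanwhile. We claim that $X'_s\ge(1-5\theta)X_s$ on $H$ for $s_1\le s\le s_1+4$. If this holds at time $s$, then \eqref{eq:margin} gives $X'_s>\bar\eta$ on $B_j$. So every agent of $H$ other than $v_j$ still updates by its row of $P$, which preserves the claim. For $v_j$ and $s\le s_1+3$, \eqref{eq:window} gives
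\[X'_{s+1}(v_j)\ge\tfrac35(1-5\theta)X_{s+1}(v_j)+\tfrac25(1-\theta)\eta\ge(1-5\theta)X_{s+1}(v_j).\]
This proves the claim. Finally, if $j<k$, then $X'_{s_1+4}(v_{j+1})\ge0.08/3>1/100$, so the configuration at time $s_1+4$ is $(j+1)$-ready.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:soc}(b)]
Let $k=\lfloor n/C\rfloor$ for a large absolute constant $C$, and let $\eta=2k\delta$. Then $\eta\le k^{-5}$ and $\eta\le\delta^{5/6}$.

Start all agents at the origin. From time $10$, perform the following round $k$ times. Apply Lemma~\ref{lem:arm}, and then Lemma~\ref{lem:phase} for $j=1,\dots,k$. All traps are now sprung, so the abscissas evolve by an irreducible substochastic matrix with a row sum below $1$. The configuration therefore tends to the origin. Wait until it is close enough for Lemma~\ref{lem:arm}.

Whenever $X(v_j)\ge\eta$, some edge of the path from $v_0$ to $v_j$ has length at least $\eta/k>\delta$. The $k^2$ applications of Lemma~\ref{lem:phase} thus give $\Omega(k^5\log(1/\delta))$ non-trivial steps. We have used $O(k)$ agents and $O(k)$ pulls at $O(1)$ distinct points. Lemma~\ref{lem:pull} removes the pulls with $O(k)$ agents in all, which is at most $n$ if $C$ is large. Add friendless agents to reach exactly $n$.
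\end{proof}

\section{Non-Deterministic Hegselmann-Krause Model}\label{sec:nd}

We keep the notation $A,D,L,a_t,\ell_t,\cE_t$, now with all agents friends. Write $\kappa=\kappa_d$. No vertex of the communication graph has more than $\kappa$ pairwise non-adjacent neighbors, and this restricts the spectrum. The proof below uses the weight shifting of Motzkin and Straus \cite{MS65}. Closely related are the symmetrization inequality of \cite{SW04} on the line and the Laplacian bounds of \cite{AAB16} for graphs without large induced stars.

\begin{lemma}\label{lem:spec}
$L\preceq\frac{2\kappa}{\kappa+1}D$.
\end{lemma}
\begin{proof}
For nonnegative $p,q\in\R^n$ with disjoint supports, we claim that
\[\Phi(p,q):=\kappa(p^TAp+q^TAq)-2p^TAq\ge0.\]
If $i$ and $j$ are adjacent, then $A_{ii}+A_{jj}-2A_{ij}=0$. So $\Phi$ is affine when weight of $p$ is shifted between $i$ and $j$. If both carry weight, we can therefore empty one of them without increasing $\Phi$. Doing this repeatedly to $p$ and $q$, we may assume that both supports are independent sets. Each vertex of one support then has at most $\kappa$ neighbors in the other, and $2p_iq_j\le p_i^2+q_j^2$ proves the claim.

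Take $p,q$ to be the positive and negative parts of $f\in\R^n$. Then
\[(\kappa+1)f^TAf+(\kappa-1)|f|^TA|f|=2\Phi(p,q)\ge0.\]
Since $|f|^TA|f|\le f^TDf$, we obtain $A\succeq-\frac{\kappa-1}{\kappa+1}D$.
\end{proof}

For the upper bounds, assume $\eps<1/\kappa$ and put $\gamma=(1-\kappa\eps)/(\kappa+1)$.

\begin{corollary}\label{cor:drop}
$\cE_t-\cE_{t+1}\ge\gamma\sum_iD(i)\|\Delta_t(i)\|^2\ge\gamma\ell_t^2/n^2$.
\end{corollary}
\begin{proof}
By Lemmas~\ref{lem:energy} and~\ref{lem:spec}, the decrement is at least
\[\sum_i2(1+\eps_{i,t})\Bigl(1-\frac{\kappa(1+\eps_{i,t})}{\kappa+1}\Bigr)D(i)\|\Delta_t(i)\|^2.\]
Here $2(1+\eps_{i,t})\ge1$, and the next factor is at least $\gamma$. For the second inequality, Lemma~\ref{lem:cut} gives $\ell_t\le\sum_iD(i)\|\Delta_t(i)\|$. Apply Cauchy--Schwarz and $\sum_iD(i)\le n^2$.
\end{proof}

Call a time \emph{clustered} if every component of the communication graph is a clique. At any other time, two agents more than $1$ apart have a common neighbor, so $\ell_t>1/2$. Hence
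\begin{equation}\label{eq:unclustered}
\text{there are $O(n^4/\gamma)$ times that are not clustered.}
\end{equation}
In a component that is a clique with mean $\bar x_t$, the update reads
\begin{equation}\label{eq:clique}
x_{t+1}(i)-\bar x_t=-\eps_{i,t}\,(x_t(i)-\bar x_t).
\end{equation}
Since $\eps<1/2$, the clique loses no edge in this step. Its variance is multiplied by at most $\eps^2$. So at clustered times, Lemma~\ref{lem:energy} gives
\begin{equation}\label{eq:clustered}
\cE_{t+1}\le\cE_t-(1-\eps^2)a_t.
\end{equation}

The mean of a clique can drift, however. The next lemma controls the drift on the line. In it, $y$ and $w$ stand for the old and new positions relative to the old mean, and $\E$ denotes the average over the clique.

\begin{lemma}\label{lem:drift}
Let $y,w$ be real functions on a finite set with $\E y=0$ and $|w|\le|y|/2$. Put $g=\max y$, $z=\max w$, $h=\E y_+$ and $\mu=\E w$. Then
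\[\mu+\E(w-\mu)_+\le\frac h2+\frac{g+z}4.\]
\end{lemma}
\begin{proof}
The left side is $M=\E\max(w,\mu)$. We have $\mu\le\E|w|\le h\le g$. Also $W:=\E w_+$ satisfies $\mu\le W\le(h+\mu)/2$. When $\mu>0$, we have $z\ge\mu$ and, pointwise, $(w-\mu)_+\le(1-\mu/z)w_+$. We distinguish three cases.
\begin{enumerate}
\item Suppose $\mu\le0$. If $z\le0$, then $M\le z\le z/4$. Otherwise $M\le W\le h/2$. Either bound suffices.

\item Suppose $0<\mu\le g/2$. Then
\[M\le\mu+W-\frac{\mu W}z\le\frac h2+\frac\mu2+\Bigl(\mu-\frac{\mu^2}z\Bigr)\le\frac h2+\frac g4+\frac z4.\]

\item Suppose $\mu>g/2$. Then $w>\mu$ only where $y<0$, and these points contribute at most $h/2$ to $W$. So $M\le\mu+(1-\mu/z)h/2$. Since $h\ge\mu$, it suffices to show that
\[\mu-\frac{\mu^2}{2z}-\frac z4\le\frac g4.\]
The left side is at most $(1-1/\sqrt2)\mu<0.3\mu$, which settles the case $g\ge1.2\mu$. If $g<1.2\mu$, let $\pi$ be the fraction of points with $y<0$. From $\mu\le h\le(1-\pi)g$ we get $\pi<1/6$. From $\mu\le g/2+\pi z$ we then get $z>2.4\mu$. Thus $(z-\mu)(z-2\mu)\ge0$, which says that the left side is at most $\mu/4\le g/4$.\qedhere
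\end{enumerate}
\end{proof}

A \emph{run} is a maximal interval of clustered times with the same communication graph.

\begin{lemma}\label{lem:run}
On the line, with $\eps<1/2$, every finite run has length at most $2\ln n/(1-2\eps)$.
\end{lemma}
\begin{proof}
Let the run consist of the times $0,\dots,T-1$. It ends because a new edge appears. So there are two consecutive cliques, $C$ on the left and $C'$ on the right, with $\min_{C'}x_T-\max_Cx_T\le1$.

Let $u_t$ be the mean of $C'$ minus the mean of $C$, minus $1$. Define $y_t,w_t,g_t,z_t,h_t,\mu_t$ for $C$ as in Lemma~\ref{lem:drift}. Define their primed versions for $C'$ with the direction of the line reversed. Then
\[g_t+g'_t<u_t\quad(t\le T-1),\qquad z_t+z'_t<u_t\quad(t\le T-2),\qquad z_{T-1}+z'_{T-1}\ge u_{T-1}.\]

Consider the potential $V_t=u_t-h_t-h'_t$. We have $u_{t+1}=u_t-\mu_t-\mu'_t$ and $h_{t+1}=\E(w_t-\mu_t)_+$, and similarly for $h'_{t+1}$. For $t\le T-2$, Lemma~\ref{lem:drift} therefore gives
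\[V_{t+1}\ge u_t-\frac{h_t+h'_t}2-\frac{2u_t}4=\frac{V_t}2.\]
Some agent of $C$ has $y_0\le0$, so $h_0\le(1-1/n)g_0$, and likewise for $C'$. Hence $V_0\ge u_0/n>0$, and
\[u_{T-1}\ge V_{T-1}\ge2^{1-T}u_0/n.\]
On the other hand, \eqref{eq:clique} gives $z_{T-1}\le\eps^T\|y_0\|_2\le\eps^T\|y_0\|_1\le2n\eps^Tg_0$, and likewise for $C'$. So $u_{T-1}\le2n\eps^Tu_0$. Together these bounds give $(2\eps)^T\ge n^{-2}$. The lemma follows because $\ln(1/(2\eps))\ge1-2\eps$.
\end{proof}

We can now assemble the upper bounds on the line.

\begin{proof}[Proof of Theorem~\ref{thm:nd}(a)]
Here $\gamma=(1-2\eps)/3$. Put $\beta=\gamma/(36n^2)$, and call a time \emph{quiet} if it is clustered and $a_t<\beta$. By \eqref{eq:unclustered} and \eqref{eq:clustered}, only $O(n^4/\gamma)$ times are not quiet.

Consider a finite run that contains a quiet time, and let $m$ be its number of non-adjacent pairs. Its last time $t$ is also quiet, so $\cE_t<m+\beta$. In step $t$ each agent moves by at most $\frac32\sqrt\beta\le\frac14$. The new edge at time $t+1$ is thus longer than $1/2$, and Corollary~\ref{cor:drop} gives $\cE_{t+2}<m$. The energy is at least the number of non-adjacent pairs, so that number never equals $m$ again.

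There are therefore $O(n^2)$ finite runs that contain a quiet time. By Lemma~\ref{lem:run}, their total length is $O(n^2\log n/\gamma)$. It follows that an infinite run begins by time $O(n^4/\gamma)$.

After $s$ steps of that run, each agent is within $\sqrt n\,\eps^s$ of the mean of its clique, and its remaining motion is at most $3\sqrt n\,\eps^s$. So each clique is confined forever to an interval of length $\rho$ after $O(\log n+\log(1/\rho)/\log(1/\eps))$ steps of the run.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nd}(b)]
When $\eps\le1/(2n)$, each update is a convex combination with weight at least $1/(2n)$ on every member of $\cN_t(i)$. So components never merge, and the sum $\Lambda_t\le n$ of their diameters never increases. The first clustered time begins an infinite run. By the last paragraph of the previous proof, it suffices to show that this time is $O(n^3)$.

Suppose a component $C$ is not a clique at time $t$, and translate its leftmost position to $0$. If an agent of $C$ lies in $[r,1]$ at some time $s\ge t$, then all agents of $C$ lie at $r/(2n)$ or beyond at time $s+1$. This is because each of them either has that agent in its neighborhood or is itself beyond $1$.

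Some $i\in C$ with $x_t(i)\le1$ sees an agent beyond $1$, so $x_{t+1}(i)\ge1/(2n)$. If $x_t(i)\ge1/2$ or $x_{t+1}(i)\le1$, the preceding observation gives $\Lambda_{t+2}\le\Lambda_t-1/(4n^2)$. This happens $O(n^3)$ times. Otherwise $i$ moves by more than $1/2$, and Corollary~\ref{cor:drop} shows that the energy drops by $\Omega(1)$. This happens $O(n^2)$ times.

For tightness, take all $\eps_{i,t}=0$ and a configuration on the line with freezing time $\Omega(n^3)$ \cite[Theorem 1.1]{YG26}. It freezes at most one step after its first clustered time. In every earlier step, Lemma~\ref{lem:cut} shows that some agent moves by more than $1/(2n^2)>\rho$. For the other term, \eqref{eq:clique} allows two agents to follow $\pm\eps^t/2$, with all other agents far away.
\end{proof}

With more noise, a clique can creep outward forever.

\begin{proof}[Proof of Theorem~\ref{thm:nd}(c)]
By \eqref{eq:clique}, an agent of a clique may move to any point whose distance from the mean is at most $0.7$ times its own. Let $r=0.535$. The numbers $1,114,485$ have mean $200$, and
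\[|114r-200|\le0.7\cdot199,\qquad|485r-200|\le0.7\cdot86,\qquad|r-200|\le0.7\cdot285.\]
So three agents can occupy the set $r^t\{1,114,485\}/1000$ at every time $t$, exchanging roles cyclically. Given any $T$, put a fourth agent at $-1+r^T/1000$. It is isolated until time $T$, and can then move by $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
For the first claim we may assume $\eps<1$. Let two agents follow $(\pm\eps^t/2,0)$, and put the third at $(0,\sqrt{1-\eps^{2T}/4})$. It is isolated until time $T$. It then sees both others, and can move by at least $\frac23\cdot\frac{\sqrt3}2>\frac12$.

For the second claim, \eqref{eq:unclustered} accounts for the times that are not clustered. Let $t<t'$ be clustered times with the same number $m$ of non-adjacent pairs. By \eqref{eq:clustered},
\[m+a_{t'}=\cE_{t'}\le\cE_{t+1}\le m+\eps^2a_t.\]
A $\delta$-non-trivial step has $\delta^2<a_t\le n^2$. So each of the $O(n^2)$ values of $m$ accounts for at most $1+\log(n/\delta)/\log(1/\eps)$ clustered non-trivial steps.
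\end{proof}

\section{Future Directions}
\begin{itemize}
\item Our lower bound for social HK needs three dimensions and $\delta\le n^{-6}$. Does it hold on the line? What is the worst case at coarser precision?
\item Where in $[0.5,0.7]$ is the critical noise level on the line? For constant $\eps<1/2$, can the quartic term be made cubic?
\item The convergence theorem of \cite{BS15} also holds when each agent perturbs the influence of each neighbor separately. Our energy argument does not cover that model. Does it tolerate constant noise?
\end{itemize}

\end{document}
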